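# Signed t-Muon: The Steepest Transform Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

t-Muon mixes $K$ gradient matrices with an orthogonal transform and then orthogonalizes each mixed slice. The transform can change the first-order decrease of the loss by a factor of $\sqrt K$, which suggests adapting it to the gradient. We ask how close an efficient rule can come to the steepest transform, and we determine the answer exactly. Flipping the sign of each slice at random before a DFT or Hadamard transform gives, in expectation, at least $1/\sqrt2$ of the steepest decrease for every gradient. Guaranteeing any larger constant is NP-hard. Moreover, when some choice of signs is nearly $\sqrt2$ times steeper than random signs, it remains NP-hard to find any unitary transform that beats random signs by a factor of $1+\varepsilon$. Random signs also match, up to $\sqrt2$, the convergence bound of an oracle that selects the steepest transform at every step. A random transform remains the optimal efficient choice when Muon is replaced by blockwise steepest descent in any fixed norm.

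## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Tensor-aware variants process several related matrices together. TEON orthogonalizes an unfolding of their stack (Zhang et al., 2026). In t-Muon, a transform $M$ first mixes the matrices, and each mixed slice is then orthogonalized separately (Li et al., 2026).

Li et al. show that t-Muon is steepest descent for each fixed $M$. They test four fixed transforms and leave gradient-dependent ones open. Related optimizers do adapt the transform. TUON diagonalizes the Gram matrix of the slices (Tang et al., 2026), while ARO rotates a matrix gradient to increase the instantaneous loss decrease of a base optimizer (Gong et al., 2026).

However, these works do not determine how much such adaptation can guarantee. The steepest-descent principle behind t-Muon gives a benchmark, namely the transform with the largest first-order decrease. Fixed transforms and the TUON rule can both miss it by a factor of $\sqrt K$.

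In this work, we ask: **how steep can a t-Muon step be made by choosing its transform efficiently?** We find that a rule which never inspects the gradient has the best worst-case guarantee of any polynomial-time rule.

**Contributions.**

- We show that t-Muon with $K$ random signs is within $\sqrt2$ of the steepest unitary transform, in all dimensions (Theorem 1). The best ratios available from earlier work use semidefinite programming. They are $1/(2\sqrt2)$ for orthogonal transforms and $1/2$ for unitary ones (Naor et al., 2014).
- We transfer this factor to a stochastic convergence guarantee with momentum (Theorem 2).
- Our main result is a matching NP-hardness theorem (Theorem 3). The hidden good transform is itself a signed Hadamard matrix, while the algorithm may output any unitary matrix.
- We extend the optimality of random transforms to every blockwise norm (Theorem 4).

## 2 Background

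### 2.1 t-Muon Optimizer

Let $\mathcal G\in\mathbb R^{m\times n\times K}$ have frontal slices $G_1,\dots,G_K$. For $u\in\mathbb C^K$, write $G(u)=\sum_l u_lG_l$. We use the inner product $\langle\mathcal X,\mathcal Y\rangle=\operatorname{Re}\sum_k\operatorname{tr}(Y_k^*X_k)$.

If a unitary matrix $M$ has rows $u_1,\dots,u_K$, the transformed tensor $\mathcal G\times_3M$ has slices $G(u_k)$. The tensor $\operatorname{Orth}_M(\mathcal G)$ is obtained by replacing each of these slices by its polar factor and applying $M^*$. The t-Muon direction is $\operatorname{Re}\operatorname{Orth}_M(\mathcal G)$.

**Definition 1 (Steepness).** The steepness of $M$ at $\mathcal G$ and the optimal steepness are
$$
S_M(\mathcal G):=\langle\mathcal G,\operatorname{Orth}_M(\mathcal G)\rangle=\sum_{k=1}^K\|G(u_k)\|_{\rm nuc},
\qquad
S^\star(\mathcal G):=\max_{M\text{ unitary}}S_M(\mathcal G).
$$

At gradient $\mathcal G$, a step of size $\eta$ lowers the loss by $\eta S_M(\mathcal G)+o(\eta)$.

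### 2.2 Unfolding Norms

**Definition 2 (Two-Sided Unfolding Norm).** For complex tensors, let
$$
\|\mathcal Y\|_\cap:=\max\Big\{\Big\|\sum_kY_kY_k^*\Big\|_{\rm spec}^{1/2},\ \Big\|\sum_kY_k^*Y_k\Big\|_{\rm spec}^{1/2}\Big\},
\qquad
\|\mathcal X\|_+:=\max_{\|\mathcal Y\|_\cap\le1}\langle\mathcal X,\mathcal Y\rangle .
$$

The two terms in the maximum are the spectral norms of the mode-1 and mode-2 unfoldings. Both $\|\cdot\|_\cap$ and $\|\cdot\|_+$ are invariant under unitary transforms of the third mode.

The noncommutative Khintchine inequality compares $\|\mathcal X\|_+$ with the nuclear norm of a random combination of the slices (Lust-Piquard and Pisier, 1991). Haagerup and Musat (2007) obtain the constant $\sqrt2$ for complex Gaussian coefficients and $\sqrt3$ for signs. We need $\sqrt2$ for signs as a tool, and include a proof in Appendix A.

### 2.3 Optimization over Orthogonal Matrices

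Maximizing $S_M(\mathcal G)$ amounts to maximizing a bilinear form in $M$ and a block-diagonal contraction. It is therefore a special case of the noncommutative Grothendieck problem. The algorithms of Naor et al. (2014) for that problem approach ratio $1/(2\sqrt2)$ over the reals and $1/2$ over the complex numbers.

The closest hardness result is due to Briët et al. (2017). They prove that maximizing $\|G(u)\|_{\rm nuc}$ over a *single* unit vector is NP-hard to approximate beyond $1/\sqrt2$. Their reduction plants one good vector. A transform needs $K$ orthonormal rows, and one good row may contribute a vanishing share of the steepness. We reuse their Clifford test and construct instances with an entire basis of good rows.

## 3 Signed t-Muon

### 3.1 Signed Updates

Call a unitary matrix $F$ *flat* if all its entries have modulus $K^{-1/2}$. The DFT is flat for every $K$. The Walsh–Hadamard matrix $H$, defined when $K$ is a power of two, is flat and real. Algorithm 1 places random signs before $F$, as in the fast Johnson–Lindenstrauss transform (Ailon and Chazelle, 2009).

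> **Algorithm 1: Signed t-Muon for One Tensorized Parameter Group**
>
> **Require:** $\mathcal W_0$, a flat unitary $F$, step size $\eta>0$, momentum $\mu\in[0,1)$.
>
> Set $\mathcal B_{-1}=0$. For $t=0,\dots,T-1$:
> 1. Compute a stochastic gradient $\mathcal G_t$ at $\mathcal W_t$.
> 2. Set $\mathcal B_t=\mu\mathcal B_{t-1}+\mathcal G_t$ and $\mathcal Y_t=\mathcal G_t+\mu\mathcal B_t$.
> 3. Draw fresh uniform signs $s_t\in\{\pm1\}^K$ and set $M_t=F\operatorname{diag}(s_t)$.
> 4. Set $\mathcal W_{t+1}=\mathcal W_t-\eta\operatorname{Re}\operatorname{Orth}_{M_t}(\mathcal Y_t)$.

### 3.2 Steepness under Random Transforms

**Theorem 1 (Random Transforms Are Nearly Steepest).** Let $M=F\operatorname{diag}(s)$ with $F$ flat and $s$ uniform, or let $M$ be a Haar-distributed orthogonal matrix. Every $\mathcal G\in\mathbb R^{m\times n\times K}$ satisfies
$$
\sqrt{K/2}\,\|\mathcal G\|_+\le\mathbb E\,S_M(\mathcal G)\le S^\star(\mathcal G)\le\sqrt K\,\|\mathcal G\|_+ .
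$$
In particular, $\mathbb E\,S_M(\mathcal G)\ge S^\star(\mathcal G)/\sqrt2$.

Appendix A gives the proof. Every t-Muon direction has unfolding norm at most $\sqrt K$, which yields the upper bound. The lower bound applies the Khintchine inequality to each row of $M$. Thus, once the transform is optimized, the t-SVD geometry agrees within $\sqrt2$ with a geometry defined by unfoldings alone.

### 3.3 Convergence Guarantee

The function $S^\star$ is a norm on real tensors. Let $\|\cdot\|_\diamond$ be its dual. Steepest descent under $\|\cdot\|_\diamond$ is t-Muon with an oracle that supplies the steepest transform at each step. We use the assumptions of Li et al. (2026) for this norm.

**Assumption 1.** The objective $f$ is bounded below by $f^\star$, and
$$S^\star(\nabla f(\mathcal W)-\nabla f(\mathcal W'))\le\beta\|\mathcal W-\mathcal W'\|_\diamond .$$
Given the past, $\mathcal G_t$ is unbiased with Frobenius variance at most $\sigma^2$. Finally, $S^\star(\cdot)\le\rho\|\cdot\|_{\rm F}$.

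**Theorem 2 (Convergence without the Oracle).** Let $\Delta_0=f(\mathcal W_0)-f^\star$ and $\chi_\mu=(1-\mu)\sqrt{2\mu+1/(1-\mu^2)}$. Under Assumption 1, Algorithm 1 satisfies
$$
\mathbb E\min_{t<T}S^\star(\nabla f(\mathcal W_t))\le\sqrt2\left[\frac{\Delta_0}{\eta T}+\frac{2\mu^2\sqrt{2\beta\Delta_0}}{(1-\mu)T}+\frac{2\beta\eta\mu^2}{1-\mu}+2\rho\sigma\chi_\mu+\frac{\beta\eta}2\right].
$$

The bracket is the bound that Theorem 1 of Li et al. gives for the oracle method. The left side measures stationarity under all transforms simultaneously. Appendix B adapts their argument.

## 4 Comparison with Adaptive Transforms

### 4.1 Existing Rules

By the triangle inequality, every transform has $S_M\ge S^\star/\sqrt K$; see also Tang et al. (2026). This bound is tight for the rules in the first two rows of Table 1.

To see this, take $G_l=a_lA$ for a real unit vector $a$. Then $S_M=\|Ma\|_1\|A\|_{\rm nuc}$ and $S^\star=\sqrt K\|A\|_{\rm nuc}$. If $\pm a$ is a row of $M$, the ratio is $1/\sqrt K$. For a fixed transform, we choose $a$ to be one of its real rows. Gram diagonalization always has $\pm a$ as a row.

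| Rule | Inspects $\mathcal G$ | Worst-case ratio |
|---|---|---|
| Identity, DFT, DCT, DST | no | $1/\sqrt K$ |
| Gram diagonalization (TUON) | yes | $1/\sqrt K$ |
| Semidefinite rounding, unitary case | yes | at least $1/2-\varepsilon$ |
| Signed DFT, signed Hadamard, or Haar | no | **at least $1/\sqrt2$** |
| Any polynomial-time rule | allowed | **at most $1/\sqrt2$** |

*Table 1: Guarantees on $\mathbb E\,S_M/S^\star$. The last row takes the worst case over all dimensions and assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

### 4.2 Approximation Resistance

**Theorem 3 (Hardness of the Steepest Transform).** Fix $\varepsilon\in(0,1/10)$. Given a rational tensor $\mathcal G$ with $K$ a power of two, it is NP-hard to distinguish the following cases.

- **Yes:** $S_{H\operatorname{diag}(s)}(\mathcal G)\ge(1-\varepsilon)\sqrt K$ for some $s\in\{\pm1\}^K$.
- **No:** $S_M(\mathcal G)\le(1/\sqrt2+\varepsilon)\sqrt K$ for every unitary $M$.

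In both cases, the tensors produced by the reduction satisfy
$$
\mathbb E\,S_M(\mathcal G)\le(1/\sqrt2+\varepsilon)\sqrt K \tag{1}
$$
for $M=F\operatorname{diag}(s)$ with $F$ flat and $s$ uniform, and for $M=M_0O$ with $M_0$ any fixed unitary and $O$ Haar orthogonal.

The Yes case uses a real matrix, so the theorem covers both orthogonal and unitary transforms.

Appendix C gives the proof. We place the variables of a system of parity equations at points of a group $\mathbb F_2^{d}$, so that the three points in each equation sum to zero. Multiplying an assignment by a character then preserves every satisfied equation. One good assignment $s$ therefore generates $K$ orthogonal good assignments, which are the rows of $H\operatorname{diag}(s)$ up to scale. If no good assignment exists, parallel repetition forces every possible row to be spread out in most local bases. The Clifford test loses a factor of $\sqrt2$ on spread-out vectors.

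**Corollary 1 (Optimality of Random Signs).** Fix $\varepsilon>0$, and let $\bar S(\mathcal G)$ be the expected steepness of any one of the rules in Theorem 1. Statements 1 and 2 assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, or only $\mathsf P\ne\mathsf{NP}$ for deterministic rules.

1. No polynomial-time rule guarantees $\mathbb E\,S_M\ge(1/\sqrt2+\varepsilon)S^\star$.
2. No polynomial-time rule guarantees $\mathbb E\,S_M\ge(1+\varepsilon)\bar S$, even on inputs where some signed Hadamard matrix has steepness at least $(\sqrt2-\varepsilon)\bar S$.
3. Unconditionally, no rule that ignores the entries of $\mathcal G$ guarantees ratio $1/\sqrt2+\varepsilon$ in all dimensions.

### 4.3 Other Base Optimizers

Fix a nonzero finite-dimensional real normed space $V$. Suppose that each slice consists of an arbitrary number of blocks $G_{l,b}\in V$. Blockwise steepest descent after a real orthogonal transform has steepness
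$$
S^V_M(\mathcal G)=\sum_{k,b}\Big\|\sum_lM_{kl}G_{l,b}\Big\|_V .
$$
Examples include t-Muon on shards of a fixed size and the rotated sign descent of Gong et al. (2026). Let $c(V)$ be the largest constant in the Gaussian cotype inequality
$$
\mathbb E\Big\|\sum_jg_jx_j\Big\|_V\ge c(V)\Big(\sum_j\|x_j\|_V^2\Big)^{1/2},
$$
where the $g_j$ are independent standard Gaussians and $(x_j)$ ranges over finite families in $V$.

**Theorem 4 (Every Blockwise Norm).** A Haar orthogonal transform attains at least $c(V)\max_MS^V_M(\mathcal G)$ in expectation. For every $\varepsilon>0$, approximating this maximum within $c(V)+\varepsilon$ is NP-hard.

The proof, in Appendix D, changes only the test used in the reduction.

## 5 Discussion and Conclusion

This work determines what efficient transform selection can guarantee for the steepness of t-Muon. Random signs reduce the worst-case loss from $\sqrt K$ to $\sqrt2$. The remaining factor is computationally inaccessible, even when a different choice of signs would recover it. A worst-case argument for a gradient-dependent transform must therefore use something beyond steepness, such as curvature or noise. Whether Transformer gradients have structure that makes the steepest transform easier to find remains open.

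## Limitations

First, steepness is a first-order quantity, and we report no experiments. Li et al. (2026) obtain their best main results with the identity, and Tang et al. (2026) with Gram diagonalization. We do not claim that random signs improve perplexity. Second, Theorem 2 assumes exact polar factors and uses the smoothness constant of the oracle geometry, which can exceed that of a fixed transform. Third, the hardness results are asymptotic. Their instances are large, block diagonal, and contain many zero slices, so they do not constrain what is possible for small fixed $K$.

## A Proof of the Steepness Guarantee

### A.1 Auxiliary Lemma

Write $|A|=(A^*A)^{1/2}$. The first part of the following proof applies the even-function argument of Latała and Oleszkiewicz (1994) to the matrix modulus.

**Lemma 1 (Khintchine Inequality).** For every complex tensor $\mathcal X$ and uniform signs $s$,
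$$\mathbb E\|X(s)\|_{\rm nuc}\ge\|\mathcal X\|_+/\sqrt2 .$$
The same holds with a standard real Gaussian vector in place of $s$.

*Proof.* Let $A,B$ be Hermitian with eigenpairs $(\lambda_i,a_i)$ and $(\kappa_j,b_j)$. Then
$$
\big\||A|-|B|\big\|_{\rm F}^2=\sum_{i,j}(|\lambda_i|-|\kappa_j|)^2|a_i^*b_j|^2\le\|A-B\|_{\rm F}^2 .
$$
Passing to Hermitian dilations gives, for arbitrary matrices (Araki and Yamagami, 1981),
$$
\big\||A|-|B|\big\|_{\rm F}^2+\big\||A^*|-|B^*|\big\|_{\rm F}^2\le2\|A-B\|_{\rm F}^2 .
$$

The function $\Psi(s)=(|X(s)|,|X(s)^*|)$ is even, so its nonconstant Walsh components have degree at least two. Let $s^k$ denote $s$ with coordinate $k$ flipped. Parseval's identity gives
$$
2\,\mathbb E\|\Psi-\mathbb E\Psi\|_{\rm F}^2\le\frac14\sum_k\mathbb E\|\Psi(s)-\Psi(s^k)\|_{\rm F}^2\le2\|\mathcal X\|_{\rm F}^2 .
$$
Since $\mathbb E\|\Psi\|_{\rm F}^2=2\|\mathcal X\|_{\rm F}^2$, every $\mathcal X$ satisfies
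$$
\big\|\mathbb E|X(s)|\big\|_{\rm F}^2+\big\|\mathbb E|X(s)^*|\big\|_{\rm F}^2\ge\|\mathcal X\|_{\rm F}^2 . \tag{2}
$$

Next, let $\mathfrak B$ be the set of tensors with slices $Y_k=\mathbb E[s_kU(s)]$, where $\|U(s)\|_{\rm spec}\le1$ for all $s$. This set is compact and convex. Its support function is $\mathcal X\mapsto\mathbb E\|X(s)\|_{\rm nuc}$, which is a norm, so the origin is an interior point.

Take a boundary point $\mathcal Y$, represented by $U$, and a nonzero supporting functional $\mathcal X$ at $\mathcal Y$. Then $\operatorname{Re}\operatorname{tr}(U(s)^*X(s))=\|X(s)\|_{\rm nuc}$ for every $s$. Hence $U(s)$ and its adjoint exchange the paired singular vectors of $X(s)$ that have nonzero singular values. It follows that $U(s)^*X(s)=|X(s)|$ and $X(s)U(s)^*=|X(s)^*|$. Taking expectations,
$$
\mathbb E|X(s)|=\sum_kY_k^*X_k,\qquad \mathbb E|X(s)^*|=\sum_kX_kY_k^* .
$$
Each right side is a block row times a block column, and has Frobenius norm at most $\|\mathcal Y\|_\cap\|\mathcal X\|_{\rm F}$. By (2), $\|\mathcal Y\|_\cap\ge1/\sqrt2$.

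This holds at every boundary point, so $\mathfrak B$ contains the $\|\cdot\|_\cap$-ball of radius $1/\sqrt2$. Comparing support functions proves the claim for signs.

For Gaussians, replace each $X_k$ by $L$ copies of $X_k/\sqrt L$. Splitting a dual tensor in the same way shows that $\|\mathcal X\|_+$ does not decrease. Now let $L\to\infty$. The central limit theorem and bounded second moments give convergence of the expected norms. ∎

### A.2 Proof of Theorem 1

The slices of $\operatorname{Orth}_M(\mathcal G)\times_3M$ are contractions. By unitary invariance, $\|\operatorname{Orth}_M(\mathcal G)\|_\cap\le\sqrt K$. Therefore $S^\star(\mathcal G)\le\sqrt K\|\mathcal G\|_+$.

For $M=F\operatorname{diag}(s)$, transformed slice $k$ is $K^{-1/2}\sum_ls_l\theta_{kl}G_l$ with $|\theta_{kl}|=1$. Multiplying slices by phases preserves $\|\cdot\|_+$. By Lemma 1, this slice has expected nuclear norm at least $\|\mathcal G\|_+/\sqrt{2K}$. Summing over $k$ gives the lower bound.

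For Haar $M$, each row is distributed as $g/\|g\|_2$ with $g$ standard Gaussian. The direction of $g$ is independent of its length, so
$$
\mathbb E\,S_M(\mathcal G)=K\,\frac{\mathbb E\|G(g)\|_{\rm nuc}}{\mathbb E\|g\|_2}\ge\sqrt K\,\mathbb E\|G(g)\|_{\rm nuc}. \tag{3}
$$
Lemma 1 completes the proof. ∎

## B Proof of the Convergence Guarantee

Write $\nabla_t=\nabla f(\mathcal W_t)$, $\mathcal D_t=\operatorname{Re}\operatorname{Orth}_{M_t}(\mathcal Y_t)$, and $\mathcal E_t=\nabla_t-(1-\mu)\mathcal Y_t$. Every real tensor $\mathcal A$ satisfies $\langle\mathcal A,\mathcal D_t\rangle\le S_{M_t}(\mathcal A)\le S^\star(\mathcal A)$. Hence $\|\mathcal D_t\|_\diamond\le1$.

Averaging over the fresh signs and applying Theorem 1 gives
$$
\mathbb E_{s_t}\langle\nabla_t,\mathcal D_t\rangle\ge\tfrac1{\sqrt2}S^\star\big((1-\mu)\mathcal Y_t\big)-S^\star(\mathcal E_t)\ge\tfrac1{\sqrt2}S^\star(\nabla_t)-2S^\star(\mathcal E_t).
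$$
By smoothness,
$$
\tfrac1{\sqrt2}\,\mathbb E\,S^\star(\nabla_t)\le\frac{\mathbb Ef(\mathcal W_t)-\mathbb Ef(\mathcal W_{t+1})}\eta+2\,\mathbb E\,S^\star(\mathcal E_t)+\frac{\beta\eta}2 . \tag{4}
$$

Let $\mathcal Z_i=\nabla_i-\mathcal G_i$. Unrolling the momentum, as in Lemma 3 of Li et al. (2026), gives
$$
\mathcal E_t=\mu^{t+2}\nabla_0+\mu^2\sum_{i=1}^t\mu^{t-i}(\nabla_i-\nabla_{i-1})+(1-\mu^2)\mathcal Z_t+(1-\mu)\sum_{i<t}\mu^{t-i+1}\mathcal Z_i .
$$
Smoothness and the lower bound on $f$ imply $S^\star(\nabla_0)\le\sqrt{2\beta\Delta_0}$ (their Lemma 2). Also $S^\star(\nabla_i-\nabla_{i-1})\le\beta\eta$. The $\mathcal Z_i$ are martingale differences whose squared coefficients sum to at most $\chi_\mu^2$. Therefore
$$
\mathbb E\,S^\star(\mathcal E_t)\le\mu^{t+2}\sqrt{2\beta\Delta_0}+\frac{\beta\eta\mu^2}{1-\mu}+\rho\sigma\chi_\mu .
$$
Substitute this into (4), average over $t<T$, and bound the minimum by the average. ∎

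## C Proof of Approximation Resistance

We use two published results.

- **Håstad (2001).** Fix $\delta\in(0,1/6]$. Consider systems of equations $x_ix_jx_l=b$ over $\{\pm1\}$, each on three distinct variables. It is NP-hard to distinguish systems where a fraction at least $1-\delta$ can be satisfied (Yes) from those where at most $1/2+\delta\le2/3$ can be satisfied (No).
- **Raz (1998).** If a two-prover one-round game has value at most $v_0<1$, its $r$-fold parallel repetition has value at most $\gamma^r$. Here $\gamma<1$ depends only on $v_0$ and the sizes of the answer sets.

### C.1 Auxiliary Lemmas

Let $\Gamma$ be a finite vector space over $\mathbb F_2$. A *check* $c$ consists of a sign $b$ and three distinct nonzero points $z_1,z_2,z_3\in\Gamma$ with $z_1+z_2+z_3=0$. A sign function $\psi$ *passes* $c$ if $\psi(z_1)\psi(z_2)\psi(z_3)=b$.

The first lemma splits each variable into three shares, a device familiar from zero-knowledge proofs (Dwork et al., 1992).

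**Lemma 2 (Equations on Zero-Sum Triples).** A system as in Håstad's theorem can be converted in polynomial time into a list $\mathcal C$ of checks on a space $\Gamma$ of polynomial cardinality, with the following properties. In the Yes case, some $\psi:\Gamma\to\{\pm1\}$ with $\psi(0)=1$ passes a fraction at least $1-\delta$. In the No case, every $\psi$ fails a fraction at least $1/21$.

*Proof.* Let $q$ be the least power of four that is at least the number of variables, and let $\Gamma=\mathbb F_q^6$. Assign distinct elements $t_i\in\mathbb F_q$ to the variables and set $a_i=(1,t_i,\dots,t_i^5)$. Any six or fewer of these vectors are linearly independent over $\mathbb F_q$. Write $a_A=\sum_{i\in A}a_i$. The points
$$\lambda a_A,\qquad \lambda\in\mathbb F_4^\times,\quad 1\le|A|\le3,$$
are then nonzero and pairwise distinct.

Replace each equation $x_ix_jx_l=b$ by seven checks:

- $\{\lambda a_i,\ \lambda a_j,\ \lambda a_{\{i,j\}}\}$ with sign $+1$, for each $\lambda\in\mathbb F_4^\times$;
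- $\{\lambda a_{\{i,j\}},\ \lambda a_l,\ \lambda a_{\{i,j,l\}}\}$ with sign $+1$, for each $\lambda\in\mathbb F_4^\times$;
- $\{\lambda a_{\{i,j,l\}}:\lambda\in\mathbb F_4^\times\}$ with sign $b$.

Each triple sums to zero, because the characteristic is two and the elements of $\mathbb F_4^\times$ sum to zero.

Given an assignment $x$, set $\psi(\lambda a_A)=\prod_{i\in A}x_i$, and set $\psi=1$ elsewhere. This function passes all seven checks of each satisfied equation.

Conversely, given $\psi$, set $x_i=\prod_\lambda\psi(\lambda a_i)$. The product of the seven check identities is the original equation. Thus each violated equation has a failed check, and at least $\frac13\cdot\frac17$ of the checks fail in the No case. ∎

**Local coordinates.** For a check $c$, let $\Lambda_c=\{0,z_1,z_2,z_3\}$, a subgroup of $\Gamma$. A *label* of $c$ is a function $\alpha:\Lambda_c\to\{\pm1\}$ that has $\alpha(0)=1$ and passes $c$. There are four labels. They are orthogonal, since the product of two distinct labels is a nontrivial character of $\Lambda_c$.

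Fix an integer $R$, and set $N=4^R$ and $K=|\Gamma|^R$. For $v=(c_1,\dots,c_R)\in\mathcal C^R$, let $\Lambda_v=\prod_i\Lambda_{c_i}$. The $N$ labels of $v$ are the tensor products $\alpha=\alpha_1\otimes\dots\otimes\alpha_R$ of labels of the $c_i$. For $u\in\mathbb C^{\Gamma^R}$, define $\hat u_v\in\mathbb C^N$ and a seminorm $\nu$ by
$$
\hat u_v(\alpha)=\frac1N\sum_{z\in\Lambda_v}u(z)\alpha(z),\qquad \nu(u)^2=\mathbb E_v\|\hat u_v\|_2^2 ,
$$
where $v$ is uniform.

By orthogonality, $\|\hat u_v\|_2^2=N^{-1}\sum_{z\in\Lambda_v}|u(z)|^2$. A unitary matrix has unit columns, so its rows $u_k$ satisfy
$$
\sum_k\nu(u_k)^2=1,\qquad\text{and hence}\qquad\sum_k\nu(u_k)\le\sqrt K . \tag{5}
$$

The next lemma uses the partial repetition of Khot (2002) and the idea of decoding from linearly consistent vectors (Guruswami et al., 2012).

**Lemma 3 (All Rows Are Locally Spread).** There is an absolute constant $\gamma<1$ such that, in the No case, every $u\in\mathbb C^{\Gamma^R}$ and every $1\le r\le R$ satisfy
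$$
\mathbb E_v\|\hat u_v\|_\infty\le\Big(\gamma^{r/2}+2^{r+1}(r/R)^{1/4}\Big)\nu(u).
$$

*Proof.* Consider the following game. One prover receives a uniform check and returns a label. The other receives a uniform one of its three points and returns a sign. They win if they agree at that point. By Lemma 2, the value is at most $1-1/63$. By Raz's theorem, the $r$-fold repetition has value at most $\gamma^r$ for an absolute $\gamma<1$.

Given $v$, choose a uniform $r$-subset $I\subseteq[R]$. For each $i\in I$, choose a uniform one of the three points of $c_i$ and call it $z_i$. Set
$$
w=\big(I,(z_i)_{i\in I},(c_i)_{i\notin I}\big),\qquad
p_{vw}(\alpha)=\big((\alpha_i(z_i))_{i\in I},(\alpha_i)_{i\notin I}\big).
$$
Every fiber of $p_{vw}$ contains $2^r$ labels. Define
$$
y_w(j)=\sum_{p_{vw}(\alpha)=j}\hat u_v(\alpha),\qquad h_{vw}(j)=\max_{p_{vw}(\alpha)=j}|\hat u_v(\alpha)| .
$$

We first verify that $y_w$ depends only on $w$. Extend labels by zero to all of $\Gamma$. The two labels of $c_i$ with $\alpha_i(z_i)=\xi$ have opposite values at each of the other two points of $c_i$. Their sum is therefore $2(\mathbf 1_0+\xi\mathbf 1_{z_i})$, whichever check $c_i$ contains $z_i$. The sum of the labels in a fiber is a tensor product of these functions and of the $\alpha_i$ with $i\notin I$. It is thus determined by $w$ and $j$.

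Next, let
$$
e_{vw}=2^r\max\big\{|\hat u_v(\alpha)\hat u_v(\alpha')|^{1/2}:\ \alpha\ne\alpha',\ p_{vw}(\alpha)=p_{vw}(\alpha')\big\}.
$$
In each fiber, all terms other than one largest term have modulus at most $2^{-r}e_{vw}$. Hence
$$
\big||y_w(j)|-h_{vw}(j)\big|\le e_{vw}\quad\text{for all }j. \tag{6}
$$
Two labels that differ in coordinate $i$ can share a fiber only if $i\in I$, which has probability $r/R$. Bounding the maximum by a sum gives $\mathbb E[e_{vw}^4\mid v]\le2^{4r}(r/R)\|\hat u_v\|_2^4$. By Jensen's inequality,
$$
\mathbb E\,e_{vw}\le2^r(r/R)^{1/4}\nu(u). \tag{7}
$$

Let $j_w$ maximize $|y_w(j)|$, with ties broken using $w$ alone. Given $v$, sample a label $\alpha$ with probability proportional to $|\hat u_v(\alpha)|^2$, or uniformly if $\hat u_v=0$. Let $\theta_{vw}$ be the probability that $p_{vw}(\alpha)=j_w$. Conditionally on $I$ and $(c_i)_{i\notin I}$, the coordinates of $\alpha$ and $j_w$ in $I$ form a strategy for the $r$-fold repeated game. Therefore $\mathbb E\,\theta_{vw}\le\gamma^r$.

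Applying (6) twice yields
$$
\|\hat u_v\|_\infty\le|y_w(j_w)|+e_{vw}\le h_{vw}(j_w)+2e_{vw}\le\sqrt{\theta_{vw}}\,\|\hat u_v\|_2+2e_{vw}.
$$
Take expectations, and use Cauchy–Schwarz and (7). ∎

The last lemma is a real form of the test of Briët et al. (2017). We give the calculation because we apply real matrices to complex inputs.

**Lemma 4 (Clifford Test).** For each $N$ there are real rational matrices $\Phi_1,\dots,\Phi_N$ of nuclear norm one such that $\Phi(a)=\sum_ja_j\Phi_j$ satisfies
$$\|\Phi(a)\|_{\rm nuc}\le\tfrac1{\sqrt2}\|a\|_2+\|a\|_\infty\qquad\text{for all }a\in\mathbb C^N .$$

*Proof.* Let $C_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I_2^{\otimes(N-j)}$, where $\sigma_x,\sigma_z$ are the real Pauli matrices. These are anticommuting real symmetric involutions. For $b\in\mathbb C^N$, we claim that $C(b)=\sum_jb_jC_j$ satisfies
$$
2^{-N}\|C(b)\|_{\rm nuc}=\Big(\tfrac12\|b\|_2^2+\tfrac12\Big|\sum_jb_j^2\Big|\Big)^{1/2}. \tag{8}
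$$
Assume $b\ne0$, and multiply it by a phase so that $\sum_jb_j^2\ge0$. Then $b=x+\mathrm iy$ with real vectors $x\perp y$ and $\|x\|_2\ge\|y\|_2$. The matrix $\mathrm iC(x)C(y)$ is Hermitian and traceless, with spectral norm $\|x\|_2\|y\|_2$. Hence
$$C(x)C(b)=\|x\|_2^2I+\mathrm iC(x)C(y)$$
is positive semidefinite with trace $2^N\|x\|_2^2$. Since $C(x)/\|x\|_2$ is unitary, both sides of (8) equal $\|x\|_2$.

Let $J$ be the $2\times2$ rotation by a right angle, and define
$$
\Phi_j=2^{-2N-1}\bigoplus_{\omega\in\{0,1\}^N}J^{\omega_j}\otimes C_j .
$$
This is an orthogonal matrix divided by its dimension, so its nuclear norm is one. Diagonalizing $J$ splits block $\omega$ of $2^{2N+1}\Phi(a)$ into two matrices $C(b)$ with $b_j=(\pm\mathrm i)^{\omega_j}a_j$. For both, $\sum_jb_j^2=\sum_j(-1)^{\omega_j}a_j^2$. Moreover,
$$
\mathbb E_\omega\Big|\sum_j(-1)^{\omega_j}a_j^2\Big|\le\|a\|_4^2\le\|a\|_2\|a\|_\infty .
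$$
By (8) and Jensen's inequality, $\|\Phi(a)\|_{\rm nuc}^2\le\frac12(\|a\|_2^2+\|a\|_2\|a\|_\infty)$, which implies the claim. ∎

### C.2 Proof of Theorem 3

Choose $r$, and then $R\ge r$, so that
$$\gamma^{r/2}+2^{r+1}(r/R)^{1/4}\le\varepsilon\qquad\text{and}\qquad(3/N)^{1/4}\le\varepsilon .$$
Since $\gamma$ is absolute, these choices depend only on $\varepsilon$. Apply Håstad's theorem with $\delta=\varepsilon/R$, followed by Lemma 2.

Define a tensor with $K$ slices, indexed by $\Gamma^R$, through the linear map
$$
G(u)=|\mathcal C|^{-R}\bigoplus_{v\in\mathcal C^R}\Phi(\hat u_v).
$$
Its slices are real and rational. Because $R$ and $N$ are constants, it is computable in polynomial time.

We have $\|G(u)\|_{\rm nuc}=\mathbb E_v\|\Phi(\hat u_v)\|_{\rm nuc}$. By Lemma 4 and (5), every unitary $M$ with rows $u_k$ satisfies
$$
S_M(\mathcal G)\le\sqrt{K/2}+\sum_k\mathbb E_v\big\|\widehat{(u_k)}_v\big\|_\infty . \tag{9}
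$$

**Yes case.** Take $\psi$ from Lemma 2 and set $s=\psi^{\otimes R}$. The rows of $H$ are the normalized characters of $\Gamma^R$. Each row of $H\operatorname{diag}(s)$ therefore has the form
$$u=K^{-1/2}(\chi_1\psi)\otimes\dots\otimes(\chi_R\psi)$$
for characters $\chi_i$ of $\Gamma$. The points of a check sum to zero, so $\chi_i\psi$ passes exactly the checks that $\psi$ passes.

If $\psi$ passes every check in $v$, the restriction of $\sqrt K\,u$ to $\Lambda_v$ is a label. Then $\hat u_v$ is $K^{-1/2}$ times a standard basis vector, and $\|\Phi(\hat u_v)\|_{\rm nuc}=K^{-1/2}$. This holds for a fraction at least $(1-\delta)^R\ge1-\varepsilon$ of the tuples $v$. Summing over the $K$ rows gives $S_{H\operatorname{diag}(s)}(\mathcal G)\ge(1-\varepsilon)\sqrt K$.

**No case.** By Lemma 3 and (5), the last term in (9) is at most $\varepsilon\sqrt K$.

**Random transforms.** Let $u$ be a row of $F\operatorname{diag}(s)$ or of $M_0O$, and let $a$ be a real unit vector. We claim that $\mathbb E|a^\top u|^4\le3/K^2$. For a row of $F$ or $M_0$ with real entries, this is the usual fourth-moment bound for signs or for the sphere. For a complex row, apply that bound to its real and imaginary parts, and add their squares using the triangle inequality in $L_2$.

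Each of the $N$ coordinates of $\hat u_v$ equals $N^{-1/2}a^\top u$ for such an $a$. Hence
$$
\mathbb E\|\hat u_v\|_\infty\le\big(\mathbb E\|\hat u_v\|_4^4\big)^{1/4}\le(3/N)^{1/4}K^{-1/2}.
$$
Substituting into (9) proves (1). ∎

### C.3 Proof of Corollary 1

Apply Theorem 3 with a parameter $\varepsilon'$ sufficiently small in terms of $\varepsilon$. By Theorem 1 and (1), a Yes instance satisfies
$$
(1-\varepsilon')\sqrt{K/2}\le\bar S\le(1/\sqrt2+\varepsilon')\sqrt K,\qquad(1-\varepsilon')\sqrt K\le S^\star\le2\sqrt K .
$$
In particular, it meets the promise in statement 2.

On such an instance, a rule violating statement 1 or 2 has expected steepness at least $(1/\sqrt2+\varepsilon/2)\sqrt K$. Its steepness never exceeds $2\sqrt K$. It therefore exceeds $(1/\sqrt2+\varepsilon/4)\sqrt K$ with probability at least $\varepsilon/8$. On a No instance, no unitary matrix exceeds $(1/\sqrt2+\varepsilon')\sqrt K$.

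Steepness and closeness to a unitary matrix can be checked to inverse-polynomial accuracy in polynomial time. A constant number of runs thus distinguishes the two cases. One run suffices for a deterministic rule.

For statement 3, fix a Yes instance $\mathcal G$, and let $M_0$ be drawn from the rule. For orthogonal $O$, the tensor $\mathcal G\times_3O$ has the same optimal steepness as $\mathcal G$, and $S_{M_0}(\mathcal G\times_3O)=S_{M_0O}(\mathcal G)$. Averaging (1) over $M_0$ shows that some $O$ gives expected ratio at most $(1/\sqrt2+\varepsilon')/(1-\varepsilon')$. ∎

## D Proof for General Blockwise Norms

**Guarantee.** Write $c=c(V)$. Fix an orthogonal matrix $M$, with transformed blocks $\widehat G_{k,b}$. Gaussian rotation invariance and Cauchy–Schwarz give
$$
\mathbb E\Big\|\sum_lg_lG_{l,b}\Big\|_V=\mathbb E\Big\|\sum_kg_k\widehat G_{k,b}\Big\|_V\ge\frac c{\sqrt K}\sum_k\|\widehat G_{k,b}\|_V .
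$$
Sum over $b$ and apply (3), which holds for any norm. The Haar average is then at least $cS_M^V(\mathcal G)$.

**Hardness.** We extend the scalar central-limit test of Briët et al. (2017). Choose nonzero $x_1,\dots,x_p\in V$ with
$$\sum_j\|x_j\|_V^2=1,\qquad\mathbb E\Big\|\sum_jg_jx_j\Big\|_V\le c+\varepsilon .$$
Form $\zeta$ by choosing $j$ with probability $\|x_j\|_V^2$ and returning $\pm x_j/\|x_j\|_V$ with a uniform sign. Then $\zeta$ has norm one, mean zero, and the same covariance as $\sum_jg_jx_j$.

For independent copies $\zeta_1,\dots,\zeta_N$ and $a\in\mathbb R^N$, let $\Phi(a)$ have one block $\Pr[\omega]\sum_ia_i\zeta_i(\omega)$ for each outcome $\omega$. The sum of its block norms is
$$\|\Phi(a)\|=\mathbb E\Big\|\sum_ia_i\zeta_i\Big\|_V ,$$
which equals one at every standard basis vector.

Equivalence of norms on $V$ gives $\mathbb E\|\sum_ia_i\zeta_i\|_V^2\le A^2\|a\|_2^2$ with $A$ independent of $N$. By this bound and the Lindeberg central limit theorem, there is $\tau>0$, also independent of $N$, such that $\|\Phi(a)\|\le(c+2\varepsilon)\|a\|_2$ whenever $\|a\|_\infty\le\tau\|a\|_2$. Consequently, for all $a$,
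$$
\|\Phi(a)\|\le(c+2\varepsilon)\|a\|_2+(A/\tau)\|a\|_\infty .
$$

Choose $r$ and $R$ so that the factor in Lemma 3 is at most $\varepsilon\tau/A$. The map $\Phi$ now has constant size, and we replace it by a rational linear map with error at most $\varepsilon\|a\|_2$. Use this map in Appendix C.2, with $\delta=\varepsilon/R$.

In the Yes case, a signed Hadamard matrix has steepness at least $(1-\varepsilon)^2\sqrt K$. In the No case, Lemma 3 and (5) bound the steepness of every orthogonal matrix by $(c+4\varepsilon)\sqrt K$. Since $\varepsilon$ is arbitrary, Theorem 4 follows. ∎
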